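# Sharp Performance Loss Bounds for Temporal-Difference Learning with Log-Linear Approximation

Claude

*Autonomous unpublished manuscript*

We study control by temporal-difference learning when the cost-to-go function is approximated by the logarithm of a linear combination of arbitrary basis functions. State aggregation is a special case. Let $\Delta$ be the smallest achievable approximation error, and let the logarithm be scaled by the exploration temperature $\tau$. We show that every on-policy fixed point has entropy-regularized performance loss at most an explicit quantity $\kappa\le\min(2\Delta,\Delta^2/2\tau)$. This holds whatever the discount factor, the mixing time, and the number of basis functions, and no method can guarantee less. No such bound holds if the scale of the logarithm exceeds $\tau$, or if the approximation is linear. Convergence is not needed: with nonnegative basis functions, ordinary temporal-difference learning approaches the bound along its own trajectory in polynomial time. A variant does the same for average cost.

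*Key words:* approximate dynamic programming; temporal-difference learning; invariant distribution; entropy regularization

---

**1. Preliminaries.** We adopt the model of Van Roy [22]: a communicating Markov decision process (MDP) with a finite state space $\mathcal S$, action sets $\mathcal U_x$ of size at most $A$, expected costs $g(x,u)$, and transition probabilities $p_{xy}(u)$. The discount factor is $\alpha\in(0,1]$, where $\alpha=1$ stands for average cost. We write $(PJ)(x,u)=\sum_y p_{xy}(u)J(y)$. A function of the state is also regarded as a function of the state-action pair.

Exploration is governed by a temperature $\tau>0$ and a reference policy $\nu$ that gives every action positive probability. For a function $Q$ of state-action pairs, the soft minimum, the Boltzmann policy, and the dynamic programming operator are

$$(MQ)(x)=-\tau\log\sum_u\nu(x,u)e^{-Q(x,u)/\tau},\qquad \mu_Q=\nu\, e^{(MQ-Q)/\tau},\qquad FQ=g+\alpha PMQ .$$

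A policy $\mu$ is *charged* $g+\tau\log(\mu/\nu)$ in each period. The second term has nonnegative expectation. Let $J_\mu$ and $\lambda_\mu$ be the discounted and average charges. This is the standard entropy-regularized problem (Neu et al. [15], Geist et al. [8]). Fix a solution of its optimality equation

$$FQ^*=Q^*+\lambda^*,$$

and let $J^*=MQ^*$. If $\alpha<1$, we take $\lambda^*=0$, and $J^*$ is the optimal cost-to-go function. If $\alpha=1$, then $\lambda^*$ is the minimal average charge.

Under $\mu_Q$, the state-action pairs form an irreducible chain. Let $E_Q$ denote expectation under its invariant distribution, so that $E_Q[PJ]=E_Q[J]$ for every $J$. As in [22], *performance loss* is

$$\ell(Q)=(1-\alpha)E_Q[J_{\mu_Q}-J^*]\quad\text{if }\alpha<1,\qquad \ell(Q)=\lambda_{\mu_Q}-\lambda^*\quad\text{if }\alpha=1 .$$

For a learning algorithm that is charged $c_t$ in period $t$, the corresponding quantity is

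$$\ell_t=E[c_t+\alpha J^*(x_{t+1})-J^*(x_t)]-\lambda^* .$$

This equals $\ell(Q)$ when $\mu_Q$ is used in steady state. The charge under $\mu_Q$ is $g+MQ-Q$, so the optimality equation gives the known identity (cf. Mei et al. [14])

$$\ell(Q)=E_Q\big[(MQ-MQ^*)-(Q-Q^*)\big].\tag{1}$$

Likewise, if $u_t$ is drawn from $\mu_{Q_t}$, then $\ell_t$ is the expectation of the same expression at $(x_t,u_t)$, with $Q_t$ in place of $Q$.

A subscript $0$ refers to the problem in which only $g$ is charged. Thus $Q_0^*+\lambda_0^*=g+\alpha PJ_0^*$, where $J_0^*=\min_uQ_0^*$. The loss of $\mu_Q$ in that problem is $\ell_0(Q)=E_Q[Q_0^*-J_0^*]$.

**2. Preview of results.** Suppose that states are aggregated, and that the best piecewise constant approximation of the optimal cost-to-go function has maximum-norm error $\Delta$. Approximate value iteration can then lose an amount of order $\Delta/(1-\alpha)$ per period (Tsitsiklis and Van Roy [21]). Van Roy [22] showed that the horizon disappears when projection is weighted by the invariant distribution: the loss at a fixed point is at most $2\Delta$, plus a term for exploration.

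That paper leaves two main questions. Does the phenomenon extend to general basis functions? And does temporal-difference learning, which is not known to converge, actually deliver the bound?

We answer both questions for the approximator

$$Q_r=-\sigma\log(\Phi r),$$

where $\Phi$ has $K$ columns and $\sigma>0$ is a scale. Define

$$\kappa_\sigma(\Delta)=\sigma(\beta-1-\log\beta),\qquad \beta=\frac{2\Delta/\sigma}{1-e^{-2\Delta/\sigma}},\tag{2}$$

with $\beta=1$ when $\Delta=0$. Our main result is that, for $\sigma=\tau$, every MDP, every $\Phi$, and every $\alpha\le1$, each fixed point $\tilde r$ satisfies

$$\ell(Q_{\tilde r})\le\kappa_\tau(\Delta)\le\min\Big(2\Delta,\frac{\Delta^2}{2\tau}\Big),\qquad \Delta=\inf_r\|Q^*-Q_r\|_\infty .\tag{3}$$

Only $Q^*$ has to be approximated. The function $\kappa_\tau$ is the best possible for every $\Delta$ and $\tau$, even for a method that is given $Q^*$ and may choose any $r$. If only $g$ is charged and $\nu$ is uniform, we obtain $\ell_0\le2\Delta_0+\tau\log A$, where $\Delta_0$ is the error in approximating $Q_0^*$. This has the form of the bound in [22], now with arbitrary basis functions.

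The scale matters. A bound holds for each $\sigma\le\tau$. For each $\sigma>\tau$, and for linear approximation, a fixed point can have arbitrarily large loss although $\Delta=0$.

We then turn to algorithms. With nonnegative basis functions and discounting, temporal-difference learning with a constant step size comes within $\epsilon$ of (3), on average along one trajectory, after a number of periods proportional to $K/\epsilon^2$. It uses only clipping and an optimistic initial point. A second algorithm handles average cost and basis functions of either sign.

Earlier horizon-free bounds of this type concern state aggregation:

- Petrik and Subramanian [16] obtain one from a robust formulation.
- Russo [17] obtains one for policy gradient, assuming that the values of all aggregated policies are approximated well.
- Dong et al. [4] give an efficient optimistic Q-learning agent. Its loss is at most four times the within-cell oscillation of optimal discounted values, which corresponds to $8\Delta$.

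It is also known that regularized loss is quadratic in the error of $Q$ (see, e.g., Liu [13]). Combined with the error bound of [21], however, that fact gives only order $\Delta^2/(\tau(1-\alpha)^2)$. To our knowledge, the quadratic part of (3) is new even for state aggregation.

For linear approximation, the known results are much weaker. Approximation error can be amplified by a factor that grows with $K$ (Du et al. [5]). Even an exact representation of optimal values does not prevent exponential sample requirements (Weisz et al. [24]) or computational hardness (Kane et al. [11]). For fixed $A$, the planner of Weisz et al. [23] uses polynomially many samples, but its loss is of order $\Delta^{1/A}$ times a polynomial in $K$ and the horizon.

Three limits should be kept in mind. The quadratic bound concerns regularized loss. A small $\Delta$ means that $\Phi r$ approximates $e^{-Q^*/\sigma}$ with small *relative* error. Finally, we do not show that either algorithm converges to a fixed point.

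**3. Log-linear approximation.** Let $\phi(x,u)\in\Re^K$ be the row of $\Phi$ for the pair $(x,u)$. Parameters range over a nonempty convex set $\mathcal C\subset\Re^K$ that is closed under multiplication by positive scalars and on which $\Phi r>0$. Rescaling $r$ adds a constant to $Q_r$.

If the columns of $\Phi$ are the indicators of a partition and $\mathcal C$ is the open orthant, then $Q_r$ ranges over all piecewise constant functions, whatever the value of $\sigma$. State aggregation is therefore both linear and log-linear. Our results indicate that its good behavior comes from the second property.

If $\phi_k=e^{-\psi_k/\sigma}$ and $r_k=e^{-\theta_k/\sigma}$, then $Q_r$ is within $\sigma\log K$ of $\min_k(\psi_k+\theta_k)$. This is a smoothed min-plus approximator (Fleming and McEneaney [7], Lakshminarayanan and Bhatnagar [12], Bach [2]). In general, basis functions may overlap and take either sign.

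The exponential change of variables is classical. Todorov [19] approximates the exponentiated cost-to-go function in problems where this change makes the optimality equation linear. For the general transition laws considered here, the equation remains nonlinear. Grand-Clément and Petrik [9] use the same change to give regularized robust MDPs a convex formulation, with one variable per state.

**4. Fixed points.** Define the centered temporal difference

$$\delta_Q=FQ-Q-E_Q[FQ-Q].$$

On-policy temporal-difference learning moves $r$ in the mean direction $E_{Q_r}[\delta_{Q_r}\nabla_rQ_r]$, where $\nabla_rQ_r=-\sigma\phi/\Phi r$. We call $\tilde r\in\mathcal C$ a *fixed point* if this direction, evaluated at $\tilde r$, has nonpositive inner product with $r-\tilde r$ for every $r\in\mathcal C$. Since $\delta_Q$ has mean zero, the condition is

$$E_{Q_{\tilde r}}\Big[\frac{\Phi r}{\Phi\tilde r}\,\delta_{Q_{\tilde r}}\Big]\ge0\qquad\text{for all }r\in\mathcal C.\tag{4}$$

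At an interior point, (4) says that the mean direction vanishes.

When $\alpha=1$, the centering constant is the usual estimate of average cost. When $\alpha<1$, exactly one rescaling of $\tilde r$ makes it zero, and rescaling changes neither the policy nor $\delta_Q$. For state aggregation, (4) is thus the projected equation of [22], with the soft minimum in place of the Boltzmann average used there.

The approximation in [22] is over states. We cover that case too. Index the rows of $\Phi$ by states, let $J_r=-\sigma\log\Phi r$, and use the Boltzmann policy of $Q_r=g+\alpha PJ_r$. In (4), take $\delta$ to be the centered version of $TJ_{\tilde r}-J_{\tilde r}$, where $TJ=M(g+\alpha PJ)$. We call a solution a *fixed point over states*.

Existence follows from Brouwer's theorem, as in de Farias and Van Roy [3].

THEOREM 4.1. *If $\mathcal C\cup\{0\}$ is closed, then a fixed point exists.*

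PROOF. The set $\mathcal C_1=\{r\in\mathcal C:\mathbf 1^T\Phi r=1\}$ is compact and convex. The mean direction $m(r)$ is continuous, because the invariant distribution of an irreducible chain depends continuously on its transition matrix. Hence the map that sends $r$ to the Euclidean projection of $r+m(r)$ onto $\mathcal C_1$ has a fixed point $\tilde r$. Then $m(\tilde r)^T(r-\tilde r)\le0$ on $\mathcal C_1$. This is (4) on $\mathcal C_1$, and (4) is homogeneous in $r$. □

**5. Using the invariant distribution.** The proof in [22] first bounds the error of the fixed point, using the fact that projection onto piecewise constant functions is nonexpansive in the maximum norm. That fact is unavailable for general $\Phi$. We instead observe that the weight in (4) equals $e^{(Q_{\tilde r}-Q_r)/\sigma}$. For a good choice of $r$, it is nearly the exponential of the error of the fixed point. Invariance controls precisely this exponential.

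We need two lemmas. Let

$$\omega(a)=a+\sigma(e^{-a/\sigma}-1),\qquad \mathcal I=[-\sigma\log\beta,\ 2\Delta-\sigma\log\beta].$$

LEMMA 5.1. *The following hold.*

(i) $1\le\beta\le1+2\Delta/\sigma$, *and $\omega\le\kappa_\sigma(\Delta)$ on $\mathcal I$.*

(ii) $\displaystyle\kappa_\sigma(\Delta)=\max_{0\le p\le1}\big\{2\Delta(1-p)+\sigma\log\big(p+(1-p)e^{-2\Delta/\sigma}\big)\big\}\le\min\Big(2\Delta,\frac{\Delta^2}{2\sigma}\Big)$.

(iii) *For all real $s$, $d$, and $a$,*

$$e^{(d+a)/\sigma}\big(s-d-\omega(a)\big)\le\sigma\big(e^{s/\sigma}-e^{d/\sigma}\big).\tag{5}$$

PROOF. Parts (i) and (ii) are trivial for $\Delta=0$, so let $b=2\Delta/\sigma>0$. The bounds on $\beta$ follow from $b/(1+b)\le1-e^{-b}\le b$. Since $\beta e^{-b}=\beta-b$, the convex function $\omega$ equals $\kappa_\sigma(\Delta)$ at both ends of $\mathcal I$. This proves (i).

The expression in (ii) is concave in $p$. It is stationary where $p+(1-p)e^{-b}=1/\beta$. By (i), this $p$ lies in $[0,1]$. It satisfies $b(1-p)=\beta-1$, which gives the stated maximum. The bound $2\Delta$ is immediate, and the bound $\Delta^2/2\sigma$ is Hoeffding's lemma.

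After cancellation, (5) reads $e^{(d+a)/\sigma}(\sigma+s-d-a)\le\sigma e^{s/\sigma}$. This holds because the exponential lies above its tangents. □

The number $e^{\kappa_\sigma(\Delta)/\sigma}$ is Specht's ratio [18], the best constant in the reverse arithmetic-geometric mean inequality.

LEMMA 5.2. *If $\sigma\le\tau$, then for all $Q$, $q$, and $x$,*

$$e^{(MQ-Mq)(x)/\sigma}\le\sum_u\mu_Q(x,u)\,e^{(Q-q)(x,u)/\sigma}.$$

PROOF. For $\sigma=\tau$, substituting the definition of $\mu_Q$ gives equality. Raise that equality to the power $\tau/\sigma\ge1$ and apply Jensen's inequality. □

THEOREM 5.1. *Let $\sigma\le\tau$ and $\alpha\in(0,1]$. For any MDP, $\Phi$, and $\mathcal C$, every fixed point $\tilde r$ satisfies*

$$\ell(Q_{\tilde r})\le\kappa_\sigma\Big(\inf_{r\in\mathcal C}\|Q^*-Q_r\|_\infty\Big).$$

*The same holds for fixed points over states, with $\|J^*-J_r\|_\infty$ on the right.*

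PROOF. Write $Q=Q_{\tilde r}$ and $E=E_Q$. Fix $r\in\mathcal C$ and let $w=\Phi r/\Phi\tilde r=e^{(Q-Q_r)/\sigma}$. By (4), every function $y$ that differs from $FQ-Q$ by a constant satisfies

$$E[y]\le E[wy]/E[w].\tag{6}$$

For an arbitrary function $q$, let

$$d=Q-q,\qquad v=MQ-Mq,\qquad s=\alpha Pv+(1-\alpha)E[v].$$

Jensen's inequality, invariance, and Lemma 5.2 give, in turn,

$$E[e^{s/\sigma}]\le\alpha E[Pe^{v/\sigma}]+(1-\alpha)E[e^{v/\sigma}]=E[e^{v/\sigma}]\le E[e^{d/\sigma}].\tag{7}$$

Apply (5) at each pair with $a=q-Q_r$, so that $e^{(d+a)/\sigma}=w$. Taking expectations and using (7), we get

$$E[w(s-d)]\le E[w\,\omega(q-Q_r)].\tag{8}$$

Now take $q=Q^*$. Then $FQ-Q=\alpha Pv-d+\lambda^*$, which differs from $s-d$ by a constant. Moreover, $E[s-d]=E[v-d]=\ell(Q)$ by (1). From (6) and (8),

$$\ell(Q)\le\frac{E[w\,\omega(Q^*-Q_r)]}{E[w]}.\tag{9}$$

If $\|Q^*-Q_r\|_\infty=\Delta$, rescale $r$ so that $Q^*-Q_r$ takes values in $\mathcal I$. Lemma 5.1(i) then gives $\ell(Q)\le\kappa_\sigma(\Delta)$. Since $\kappa_\sigma$ is continuous, we may pass to the infimum.

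Over states, write $J=J_{\tilde r}$. For a function $q$ of the state, let $d=J-q$ and $s=TJ-Tq+(1-\alpha)E[d]$. Lemma 5.2, applied to $g+\alpha PJ$ and $g+\alpha Pq$, gives

$$E[e^{s/\sigma}]\le E\big[e^{(\alpha Pd+(1-\alpha)E[d])/\sigma}\big]\le E[e^{d/\sigma}].$$

Thus (8) holds with $J_r$ in place of $Q_r$. For $q=J^*$ we have $Tq=q+\lambda^*$, so $s-d$ differs from $TJ-J$ by a constant. Its mean is $E[g+MQ-Q]-(1-\alpha)E[J^*]-\lambda^*=\ell(Q)$. The rest is unchanged. □

The same argument applies when only $g$ is charged.

COROLLARY 5.1. *Let $\sigma\le\tau$, let $\nu$ be uniform, and let $\Delta_0=\inf_r\|Q_0^*-Q_r\|_\infty$. Every fixed point satisfies*

$$\ell_0(Q_{\tilde r})\le\kappa_\sigma(\Delta_0)+\tau\log A\le2\Delta_0+\tau\log A .$$

*The same holds over states, with $\Delta_0=\inf_r\|J_0^*-J_r\|_\infty$.*

PROOF. The function $\eta=MQ_0^*-J_0^*$ takes values in $[0,\tau\log A]$. Take $q=Q_0^*$ and $y=s-d+\alpha P\eta+(1-\alpha)E[\eta]$. Over states, take $q=J_0^*$ and $y=s-d+\eta$. In both cases $y$ differs from the temporal difference by a constant, and

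$$E[y]=E[MQ-Q]+\ell_0(Q)\ge\ell_0(Q).$$

Apply (6) and (8) as before. □

For state aggregation, the maximum norm can be replaced by an on-policy average within each cell.

COROLLARY 5.2. *For a partition of the state-action pairs into cells $\mathcal Z_1,\dots,\mathcal Z_K$, with $\mathcal C$ the open orthant, every fixed point $Q$ satisfies*

$$\ell(Q)\le\max_k\Big\{E_Q[Q^*\mid\mathcal Z_k]+\tau\log E_Q[e^{-Q^*/\tau}\mid\mathcal Z_k]\Big\}.$$

PROOF. Take $\sigma=\tau$. The weight $w$ is constant on cells, so (9) gives $\ell(Q)\le\max_kE_Q[\omega(Q^*-Q_r)\mid\mathcal Z_k]$. Choose $Q_r=-\tau\log E_Q[e^{-Q^*/\tau}\mid\mathcal Z_k]$ on $\mathcal Z_k$. □

To second order, the term in braces is the conditional variance of $Q^*$ divided by $2\tau$.

The next two theorems, proved in §6, show that neither the bound nor the condition on $\sigma$ can be improved.

THEOREM 5.2. *Fix $\alpha\in(0,1]$ and $\tau,\Delta,\epsilon>0$.*

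(i) *There is an MDP, with one basis function and approximation error $\Delta$, for which $\ell(Q_r)\ge\kappa_\tau(\Delta)-\epsilon$ for every $r$.*

(ii) *For any $N$ and any algorithm that learns costs only by incurring them, there is an MDP, with one basis function and approximation error $\Delta$, for which $\frac1N\sum_{t<N}\ell_t\ge\kappa_\tau(\Delta)-\epsilon$.*

THEOREM 5.3. *Let $\alpha=1$ and $\sigma>\tau$. There are two-state MDPs, with two basis functions that represent $Q^*$ exactly, that have fixed points of arbitrarily large loss. The same is true of the linear approximator $Q=\Phi r$, whose fixed points are defined by $E_Q[\delta_Q\phi]=0$.*

Poor fixed points of linear methods have been exhibited before (Young and Sutton [25]). Theorem 5.3 locates the threshold at which they appear.

**6. Two examples.** In both examples, every state has $A$ actions and $\nu$ is uniform.

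The first example has $n$ states, and the next state is uniform whatever the action. At each state, a fraction $p$ of the actions cost $0$ and the others cost $2\Delta$. The only basis function is $\mathbf 1$. The function

$$Mg=-\tau\log\big(p+(1-p)e^{-2\Delta/\tau}\big)$$

is constant. Hence $Q^*$ equals $g$ plus a constant, the approximation error is $\Delta$, and $\ell_t=E[c_t]-Mg$.

Every $Q_r$ yields the policy $\nu$, whose loss is $2\Delta(1-p)-Mg$. By Lemma 5.1(ii), a rational $p\in(0,1)$ brings this within $\epsilon/2$ of $\kappa_\tau(\Delta)$. This proves Theorem 5.2(i).

For part (ii), choose the set of free actions uniformly and independently at each state. On a first visit to a state, any algorithm has expected charge at least $2\Delta(1-p)$. Each of the first $N$ periods is a repeat visit with probability at most $N/n$, and expected charges are always nonnegative. For large $n$, the claim therefore holds on average over the random MDP, and hence for some realization.

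The second example has states $0$ and $1$. From either state, action $1$ leads to state $1$ and every other action leads to state $0$. Let $p=1/A$. For parameters $b\ge a>0$, set

$$Q^*(0,1)=-a,\qquad Q^*(1,1)=-b,\qquad Q^*(x,u)=0\ \text{ for }u\ne1 .$$

The values of $-MQ^*$ at the two states are

$$v_0=\tau\log(1-p+pe^{a/\tau}),\qquad v_1=\tau\log(1-p+pe^{b/\tau}).$$

Choose the costs $g(0,1)=v_1-a$, $g(1,1)=v_1-b$, and $g(x,u)=v_0$ for $u\neq1$. Then $FQ^*=Q^*$, so $\lambda^*=0$.

Take the basis functions $\mathbf 1$ and $\chi(-Q^*)$. In the log-linear case, let $\chi(z)=e^{z/\sigma}-1$ and $\mathcal C=\{r:\Phi r>0\}$. In the linear case, let $\chi(z)=z$. Both $Q^*$ and $Q=0$ are represented exactly.

The policy of $Q=0$ is $\nu$. It occupies state $1$ with probability $p$, and its loss is

$$\lambda=(1-p)v_0+p(1-p)(v_1-a)+p^2(v_1-b).$$

Since $\delta_Q=g-\lambda$, the function $Q=0$ is a fixed point exactly when

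$$(1-p)(v_1-a-\lambda)+p\,\frac{\chi(b)}{\chi(a)}\,(v_1-b-\lambda)=0.\tag{10}$$

Fix $L>0$ and let $A$ grow. Choose $a$ so that $v_0=L$, and let $b_1$ be the value of $b$ for which $v_1=a+L+1$. Then $a=\tau\log A+O(1)$ and $b_1=2\tau\log A+O(1)$. It follows that $\lambda\to L$ uniformly for $b\in[a,b_1]$.

At $b=a$, the left side of (10) equals $-(1-p)a<0$. At $b=b_1$, its first term tends to $1$. Its second term is $O(A^{\tau/\sigma-1}\log A)$ in the log-linear case and $O(A^{-1}\log A)$ in the linear case, and so tends to $0$. For large $A$, some $b\in(a,b_1)$ therefore solves (10). Since $L$ is arbitrary, Theorem 5.3 follows.

**7. Computation.** We now show that temporal-difference learning attains the bound of Theorem 5.1 whether or not it converges. In this section and the next, the observed cost $g_t$ lies in $[0,1]$ and has conditional mean $g(x_t,u_t)$. Neither $g$ nor $p$ is known to the algorithm.

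Let $\alpha<1$, and let $\Phi$ be nonnegative with no zero row. Write

$$Q^\theta=-\sigma\log\sum_k\phi_ke^{-\theta_k/\sigma},\qquad Q_t=Q^{\theta_t}.$$

Start from $\theta_0=-R\mathbf 1$, an optimistic initialization in the sense of Even-Dar and Mansour [6]. In period $t$, draw $u_t$ from $\mu_{Q_t}(x_t,\cdot)$ and set

$$\delta_t=g_t+\alpha(MQ_t)(x_{t+1})-Q_t(x_t,u_t),\qquad \theta_{t+1}=\operatorname{clip}\big(\theta_t+\gamma\,\delta_t\nabla_\theta Q^{\theta_t}(x_t,u_t)\big),$$

where each coordinate is clipped to $[-R,R]$. This is the usual soft Q-learning update (Haarnoja et al. [10]), run on-policy.

THEOREM 7.1. *Let $\sigma\le\tau$, and suppose that $\|Q^*-Q^{\theta^*}\|_\infty\le\Delta\le1$ for some $\theta^*\in[-B,B]^K$. Let $R=B+\sigma+4/(1-\alpha)$ and $G=7R$. For any step size $0<\gamma\le\sigma/(3G^2)$, any initial state, and any $N$,*

$$\frac1N\sum_{t=0}^{N-1}\ell_t\le\kappa_\sigma(\Delta)+\frac{4\gamma G^2}{\sigma}+\frac{2KG}{\gamma N}.$$

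For $\epsilon\le1$ and $\gamma=\sigma\epsilon/(8G^2)$, the average loss is thus at most $\kappa_\sigma(\Delta)+\epsilon$ once $N\ge32KG^3/(\sigma\epsilon^2)$. The horizon affects only the time needed. The number of states, the number of actions, and mixing times do not appear.

PROOF. Write $\kappa=\kappa_\sigma(\Delta)\le2$ and $\xi=3\gamma G^2/\sigma\le1$. Let $q=Q^*+(\kappa+\xi)/(1-\alpha)$, so that $Fq=q-\kappa-\xi$. Let

$$\theta^\circ=\theta^*+\Big(\frac{\kappa+\xi}{1-\alpha}+\sigma\log\beta-\Delta\Big)\mathbf 1,\qquad f=Q^{\theta^\circ}.$$

Then $q-f$ takes values in $\mathcal I$. Since $0\le\sigma\log\beta\le2\Delta$, we have $\theta^\circ\in[-R,R]^K$.

The gradient $\nabla_\theta Q^\theta(x,u)$ is a probability vector, so $\theta\mapsto Q^\theta$ is nonexpansive in the maximum norm. Also $0\le Q^*\le1/(1-\alpha)$. These facts and Lemma 5.1(i) give

$$\|q\|_\infty\le R,\qquad\|Q_t\|_\infty\le3R,\qquad|\delta_t|\le G,\qquad\|Q_{t+1}-Q_t\|_\infty\le\gamma G\le\sigma,\qquad\sigma\beta\le G.$$

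Define

$$d_t=(Q_t-q)(x_t,u_t),\qquad w_t=e^{(Q_t-f)(x_t,u_t)/\sigma},$$

$$v_t=(MQ_t-Mq)(x_t),\qquad v_t'=(MQ_t-Mq)(x_{t+1}),$$

and put $v'_{-1}=v_0$. Note that $e^{d_t/\sigma}\le\beta w_t$ and $\ell_t=E[v_t-d_t]$.

Let $h(z)=\sigma e^{z/\sigma}-z$. This function is convex, is minimized at $0$, and satisfies $h(z)\ge\frac\sigma2e^{z/\sigma}$. Our potential is

$$D_t=\sum_kh(\theta_{t,k}-\theta^\circ_k).$$

Clipping does not increase it. The components $\rho_k$ of $\nabla_\theta Q^{\theta_t}(x_t,u_t)$ satisfy $\sum_k\rho_k=1$ and $\sum_k\rho_ke^{(\theta_{t,k}-\theta_k^\circ)/\sigma}=w_t$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and $\rho_k^2\le\rho_k$, we obtain

$$\frac{D_{t+1}-D_t}{\gamma}\le(w_t-1)\delta_t+\frac\xi3w_t.\tag{11}$$

Given the history through $u_t$, the variable $\delta_t$ has the same expectation as $\alpha v_t'-d_t-\kappa-\xi$. Apply (5) with $s=\alpha v_t'$, $d=d_t$, and $a=(q-f)(x_t,u_t)$. This gives

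$$E[w_t\delta_t]\le\sigma E\big[e^{\alpha v_t'/\sigma}-e^{d_t/\sigma}\big]-\xi E[w_t].$$

Subtract $E[\delta_t]$ and use $h(\alpha z)\le h(z)$:

$$E[(w_t-1)\delta_t]\le E[h(v_t')-h(d_t)]+\kappa+\xi-\xi E[w_t].\tag{12}$$

Next, $|v'_{t-1}-v_t|\le\gamma G$, so $h(v'_{t-1})\le(\sigma+2\gamma G)e^{v_t/\sigma}-v_t+\gamma G$. Lemma 5.2 gives $E[e^{v_t/\sigma}]\le E[e^{d_t/\sigma}]$. Since $2\gamma G\beta\le2\xi/3$,

$$E[h(v'_{t-1})-h(d_t)]\le\frac{2\xi}3E[w_t]+\gamma G-\ell_t.\tag{13}$$

When (11)–(13) are combined, the terms in $E[w_t]$ cancel:

$$\ell_t\le\kappa+\xi+\gamma G+\frac{E[D_t-D_{t+1}]}{\gamma}+E[h(v'_t)-h(v'_{t-1})].$$

Sum this over $t<N$. At the start, $h(v'_{-1})\ge0$, and $\theta_0\le\theta^\circ$ gives $D_0\le K(\sigma+2R)\le KG$. At the end,

$$v'_{N-1}\le\sigma+\sigma\log\beta+\max_k(\theta_{N,k}-\theta^\circ_k)\qquad\text{and}\qquad|v'_{N-1}|\le G.$$

Hence $h(v'_{N-1})\le2e\beta D_N+G\le D_N/\gamma+G$, because $\beta\gamma\le1/(3G)$ and $G\ge28$. Therefore

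$$\sum_{t<N}\ell_t\le N(\kappa+\xi+\gamma G)+KG/\gamma+G.$$

Since $\sigma\le G$ and $\gamma\le1$, the theorem follows. □

**8. Average cost.** We now take $\alpha=1$ and enlarge the class of approximators. Assign to each pair a positive semidefinite $K\times K$ matrix $\Psi(x,u)$ of trace at most $1$. For $X\succeq0$, let

$$Q_X=-\sigma\log\operatorname{tr}(\Psi X).$$

Diagonal matrices give nonnegative basis functions. For basis functions of either sign, scaled so that $\|\phi\|_2\le1$, take $\Psi=\phi\phi^T$, $X=rr^T$, and $\sigma=\tau/2$. This reproduces $-\tau\log\Phi r$, with the slightly larger bound $\kappa_{\tau/2}(\Delta)\le\min(2\Delta,\Delta^2/\tau)$.

The algorithm is given a range $B$, a duration $N$, and a probability $\zeta\in(0,1)$. Let

$$H=B+\sigma\log(4N^2/\zeta),\qquad\bar c=1+H+\sigma,\qquad G=3\bar c,\qquad C=4KG^3/\sigma.$$

The trajectory is divided into *runs*. The state is never reset. A run has an accuracy $\epsilon$, a target $\hat\lambda$, and a step size $\gamma=\epsilon/(2G)$. It starts from $Y_0=I$ and uses $Q_t=Q_{Y_t^{-1}}$.

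In period $t$ of a run, the action is drawn from $\mu_{Q_t}$. If $\max_uQ_t(x_{t+1},u)>H$, the run *overflows* and ends. Otherwise, with $\Psi_t=\Psi(x_t,u_t)$,

$$\delta_t=g_t-\hat\lambda+(MQ_t)(x_{t+1})-Q_t(x_t,u_t),\qquad Y_{t+1}=Y_t+\gamma\Big(\frac{\delta_t}{G}\,\frac{\Psi_t}{\operatorname{tr}(\Psi_tY_t^{-1})}+I\Big).\tag{14}$$

A run that lasts $\lceil C/\epsilon^2\rceil$ periods without overflow is *complete* and ends. The update is a log-determinant mirror step, of the kind used in online learning of quantum states (Tsai et al. [20]).

Between runs, the algorithm keeps a level $j$ and an estimate $\underline\lambda$, both initially $0$. Each run uses the accuracy $\epsilon_j=2^{-j}G/8$ and the target $\hat\lambda=\underline\lambda+2\epsilon_j$.

- After a complete run, $j$ increases by one.
- After an overflow, $\underline\lambda$ becomes $\min(\underline\lambda+\epsilon_j,\bar c)$, and then $j$ becomes $\max(j-1,0)$.

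A period takes $O(K^3+AK^2)$ arithmetic operations.

THEOREM 8.1. *Let $\sigma\le\tau$. Suppose that $Fq\le q+\lambda$ and $\|q-Q_X\|_\infty\le\Delta$, where $X\succeq0$, $\operatorname{tr}X\le1$, and $Q_X\le B$. With probability at least $1-\zeta$,*

$$\frac1N\sum_{t=0}^{N-1}c_t\le\lambda+\kappa_\sigma(\Delta)+3600\sqrt{\frac{KG^3}{\sigma N}} .$$

PROOF. Let $\bar\lambda=\lambda+\kappa_\sigma(\Delta)$. Every run has $\gamma\le1/16$ and $0\le\hat\lambda\le2\bar c$.

*Step 1: ranges.* We claim that $Y_t\succeq I$ and $Q_t(x_t,\cdot)\le H+\sigma$ throughout a run. The first relation implies $Q_t\ge0$. Both hold at $t=0$, because $Q_I\le Q_X\le B$.

If they hold at time $t$, then $\delta_t\ge-G$. Absent an overflow, also $\delta_t\le G$. Since $\Psi_t\preceq\operatorname{tr}(\Psi_tY_t^{-1})Y_t$,

$$(1-\gamma)Y_t+\gamma I\preceq Y_{t+1}\preceq(1+2\gamma)Y_t .\tag{15}$$

Thus $Y_{t+1}\succeq I$ and $Q_{t+1}\le Q_t+2\gamma\sigma$, which proves the claim. For the analysis, we define $Y_{t+1}$ by (14) in an overflow period as well. The left inequality in (15) still holds there.

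It follows that $c_t\le\bar c$, so we may assume $\bar\lambda<\bar c$. Evaluating $Fq\le q+\lambda$ at a minimizer of $q$ shows that $\lambda\ge0$. Since $\log\beta\le\beta/2$, (2) gives $\sigma\beta\le2\kappa_\sigma(\Delta)+2\sigma\le G$.

*Step 2: the charge of a run.* We show that the first $n$ periods of any run satisfy

$$\sum_{t<n}(c_t-\hat\lambda)\le C/\epsilon+\epsilon n.\tag{16}$$

Let $m=n-1$. No overflow occurs for $t<m$, so for these periods

$$c_t-\hat\lambda\le\delta_t+(MQ_t)(x_t)-(MQ_{t+1})(x_{t+1})+2\gamma\sigma .$$

The matrix $Y_t^{-1/2}\Psi_tY_t^{-1/2}/\operatorname{tr}(\Psi_tY_t^{-1})$ is positive semidefinite with trace $1$. From $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\log\det Y_{t+1}-\log\det Y_t\ge\gamma\delta_t/G-\gamma^2 .$$

Each such update adds at most $\gamma(e^{(H+\sigma)/\sigma}+K)$ to the trace. Hence $\operatorname{tr}Y_m\le KNe^{(H+\sigma)/\sigma}$, and

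$$\log\det Y_m\le K\log(\operatorname{tr}Y_m/K)\le KG/\sigma.$$

Summing over $t<m$ and adding the last period bounds the left side of (16) by

$$KG^2/(\sigma\gamma)+(G+2\sigma)\gamma n+B+\bar c.$$

This is at most $C/\epsilon+\epsilon n$.

*Step 3: a run with $\hat\lambda\ge\bar\lambda+\epsilon$ rarely overflows.* Add a constant to $q$ so that $q-Q_X$ takes values in $\mathcal I$. This preserves $Fq\le q+\lambda$. Define $d_t$, $w_t$, $v_t$, and $v_t'$ as in §7, with $f=Q_X$.

Let $L_t=\operatorname{tr}(XY_t)$. Since $X\preceq L_tY_t^{-1}$, we have $e^{(Q_t-Q_X)/\sigma}\le L_t$ at every pair, and so $e^{v_t'/\sigma}\le\beta L_t$. Define $W_0=L_0$ and

$$W_{t+1}=L_{t+1}-\frac{\gamma\sigma}{G}e^{v_t'/\sigma}.$$

By (15) and $\sigma\beta\le G$, we have $W_{t+1}\ge(1-2\gamma)L_t\ge L_t/2$.

Let $E_t$ denote expectation given the history through $x_t$. By (14), $L_{t+1}\le L_t+\gamma+\gamma w_t\delta_t/G$. By $Fq\le q+\lambda$ and (5),

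$$E_t[w_t\delta_t]\le\sigma E_t\big[e^{v_t'/\sigma}-e^{d_t/\sigma}\big]-\epsilon E_t[w_t].$$

For $t\ge1$, (15) gives $e^{v'_{t-1}/\sigma}\le(1+2\gamma)e^{v_t/\sigma}$. By Lemma 5.2 and $2\gamma\sigma\beta\le\epsilon$,

$$\sigma e^{v'_{t-1}/\sigma}\le\sigma E_t[e^{d_t/\sigma}]+\epsilon E_t[w_t].$$

Therefore $E_t[W_{t+1}]\le W_t+\gamma$ for all $t\ge0$.

By optional stopping, the final value of $W$ has expectation at most $1+\gamma N\le2N$. An overflow in period $t$ forces $L_t>e^{(H-B)/\sigma}$, and hence $W_{t+1}>2N^2/\zeta$. Since $W\ge0$, this has probability at most $\zeta/N$, given the history before the run.

*Step 4: summing over runs.* There are at most $N$ runs. So, with probability at least $1-\zeta$, every overflowing run has $\underline\lambda+\epsilon_j<\bar\lambda$. On this event, the gap $\Gamma=\bar\lambda-\underline\lambda$ stays in $[0,\bar c]$, and it falls by $\epsilon_j$ at each overflow at level $j$.

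By (16), a run of length $n\le2C/\epsilon_j^2$ at level $j$ has excess

$$\sum_t(c_t-\bar\lambda)\le C/\epsilon_j+n(3\epsilon_j-\Gamma)\le7C/\epsilon_j-n\Gamma.$$

Pair each overflow at level $j+1$ with the latest preceding complete run at level $j$. No complete run is used twice. A complete run, together with its partner if it has one, has excess at most $21C/\epsilon_j-C\Gamma/\epsilon_j^2$. This is positive only if $\Gamma<21\epsilon_j$.

Between two complete runs at level $j$ there is an overflow at level $j+1$, which lowers $\Gamma$ by $\epsilon_j/2$. So at most $42$ complete runs at each level contribute a positive amount. A complete run at level $j$ also requires $C/\epsilon_j\le\sqrt{CN}$. Summing a geometric series, these contributions total at most $42\cdot21\cdot2\sqrt{CN}=1764\sqrt{CN}$.

If $N<C/\epsilon_0^2$, the entire excess is at most $\bar cN\le3\sqrt{CN}$. Otherwise, two kinds of runs remain. There are at most two overflows at level $0$, since $3\epsilon_0>\bar c$, and each has excess at most $7\sqrt{CN}$. There is at most one unfinished run. Its level is $0$ or one above that of a complete run, so its excess is at most $14\sqrt{CN}$. The total is less than $1800\sqrt{CN}$. □

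Taking $q$ to be $Q^*$ plus a constant, with $\lambda=\lambda^*$, recovers the bound of Theorem 5.1 at rate $N^{-1/2}$.

For uniform $\nu$, we may instead take $q$ to be $Q_0^*$ plus a constant, with $\lambda=\lambda_0^*+\tau\log A$. Consider state aggregation with $\sigma=\tau=N^{-1/3}$, $\zeta=1/N$, and $B$ large enough to include the best approximation. Since $E[g_t]\le E[c_t]$, the expected average of the costs $g_t$ is at most $\lambda_0^*+2\Delta_0+O(N^{-1/3})$. The coefficient $2$ is that of the fixed-point bound in [22].

**9. Extensions and open issues.** Discounted loss can be measured from a prescribed initial distribution $\pi_0$. Modify the MDP so that it restarts from $\pi_0$ with probability $1-\alpha$ in each period. The average-cost operator of the new MDP differs from $F$ by a constant function, and its average charge is $(1-\alpha)\pi_0^TJ_\mu$. Theorem 5.1 therefore gives

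$$(1-\alpha)\pi_0^T(J_\mu-J^*)\le\kappa_\sigma(\Delta)$$

whenever (4) is weighted by discounted occupancy from $\pi_0$.

It is asked in [22] whether invariant weighting can reduce the granularity needed in discretization. Suppose that $\mathcal S\subset[0,1]^n$ and that each $Q^*(\cdot,u)$ is $L$-Lipschitz in the maximum norm. A bound of $2\Delta$ guarantees loss $\epsilon$ with cells of width $\epsilon/L$. By (3), width $\sqrt{8\tau\epsilon}/L$ suffices for regularized loss. At a fixed temperature, the number of cells per action falls from order $\epsilon^{-n}$ to order $\epsilon^{-n/2}$, with no smoothness assumption on transitions.

Basis functions may also be learned. Consider a neural network whose output has the form $Q^\theta$, with $\phi$ computed by earlier layers. A stationary point of the on-policy mean update is in particular stationary in $\theta$. For $\sigma\le\tau$, Theorem 5.1 applies to it, with $\Delta$ equal to the error left after refitting $\theta$ alone.

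Several questions remain. We do not know whether the cubic dependence on $G$ in the learning time is necessary. For basis functions of either sign, our algorithm attains $\kappa_{\tau/2}$, whereas fixed points attain $\kappa_\tau$. Finally, (9) bounds loss by an average of the approximation error, while both algorithms are analyzed in the maximum norm. An algorithmic counterpart of (9) would be valuable for problems with unbounded state spaces, such as queueing networks.
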